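\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\sA}{{\mathcal A}}
\newcommand{\sC}{{\mathcal C}}
\newcommand{\sD}{{\mathcal D}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title{\bf An elementary proof of trace regularity\\ for a fluid-solid interaction model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
{\small {\bf Abstract:}
We study a linearized Navier-Stokes flow coupled to a linearly elastic body across a fixed
interface, in smooth bounded three-dimensional domains. Bucci and Lasiecka proved a set of
regularity results for the traces of the fluid velocity and acceleration on the interface,
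relying on a microlocal decomposition of the elastic stress. We give a short proof of their
theorem which needs no microlocal analysis. The displacement is split into a static
equilibrium and a remainder that vanishes on the interface. A multiplier identity for the
remainder and one resolvent inequality for the Stokes operator show that, for finite energy
data, the trace of the velocity differs from that of the free Stokes flow by a function in
$H^{1/2}(0,T;L_2)$. The theorem then follows by interpolation, with better exponents.}

\section{Introduction}
An elastic body which performs small, rapid oscillations in a slow viscous flow is
described by a parabolic system and a hyperbolic one, joined along a fixed interface
$\Gamma_s$ by the continuity of velocities and of normal stresses; see \cite{du-etal} for the
model and its history. The fluid is driven by the normal stress $\sigma(w)\cdot\nu$ of the
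solid. When the energy is merely finite, the trace theorem gives no meaning to this
stress, and that is the main obstacle to estimating the fluid velocity $u$ on $\Gamma_s$.

Barbu, Gruji\'c, Lasiecka and Tuffaha \cite{barbu-etal} overcame the obstacle by
microlocal analysis, treating the hyperbolic sector separately from the rest of the stress.
Lasiecka and Tuffaha \cite{las-tuff} extended that analysis to smoother data. On this
basis Bucci and Lasiecka obtained estimates for $u|_{\Gamma_s}$ and $u_t|_{\Gamma_s}$,
first for the Stokes-Lam\'e system \cite{bucci-las-1} and then for the Oseen-Lam\'e
system \cite{bucci-las-2}. These are the estimates needed to apply the Riccati
theory of \cite{abl}. Their proof uses the microlocal splitting at two levels of
regularity, a further lemma placing $u|_{\Gamma_s}$ in fractional space-time Sobolev spaces,
and a term by term study of several convolutions through fractional powers of the Stokes
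operator. A simpler argument was later given by Bucci \cite{bucci} for a different system,
in which damping on the interface makes $\sigma(w)\cdot\nu$ square integrable by the energy
identity. For the undamped system we know of no earlier proof that avoids the microlocal
step.

The purpose of this paper is to prove the main theorem of \cite{bucci-las-2} in full by
elementary means. We write $w=\xi+\eta$, where at each time $\eta$ is the static equilibrium
with the same boundary values as $w$. The condition $w_t=u$ on $\Gamma_s$ and the viscous
dissipation control $\eta_t$ in $L_2(0,T;H^1)$. This is just what is needed to apply the
classical multiplier $h\cdot\nabla$ to $\xi$, and it gives
\begin{equation*}
\sigma(w)\cdot\nu\in L_2(0,T;L_2(\Gamma_s))+H^1(0,T;H^{-1/2}(\Gamma_s)).
\end{equation*}
After a Laplace transform in time, a single inequality for the Stokes resolvent handles
both summands, as well as the Oseen term. No result of
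\cite{barbu-etal,las-tuff,bucci-las-1,bucci-las-2,bucci} is used in the proof.

The individual tools are well known. The multiplier goes back to Rellich. Its use for
hyperbolic traces is that of Lasiecka, Lions and Triggiani \cite{llt}; for the Lam\'e
system see Farin and Mazzone \cite{farin-mazzone}. Applying it to a function with zero
boundary values, whose equation is forced by a time derivative of a harmonic lifting, is a
device from Dirichlet boundary control; compare Lasiecka and Triggiani \cite{las-trig}.
Deriving parabolic regularity from resolvent bounds and Plancherel's theorem is classical
\cite{de-simon}. The decomposition $u=u_1+u_2$ below is the one of
\cite{bucci-las-1,bucci-las-2}, where interpolation in the initial datum is also used.
Our contribution is to show that the static splitting can replace the microlocal one,
and that the whole theorem reduces to estimates of time regularity on the interface.

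\smallskip
The paper is arranged as follows. Section~\ref{s:setting} presents the model, states
Theorem~\ref{t:main}, and proves the estimate for the elastic stress.
Theorem~\ref{t:main} is proved in Section~\ref{s:proof}. Section~\ref{s:application}
restates it in the operator form used in optimal control.

\section{The model and the main result}
\label{s:setting}

\subsection{The PDE system}
The fluid and the solid occupy disjoint bounded smooth domains
$\Omega_f,\Omega_s\subset\mathbb R^3$. The solid is immersed in the fluid, so that
$\partial\Omega_f$ is the disjoint union of the interface $\Gamma_s=\partial\Omega_s$ and a
nonempty outer boundary $\Gamma_f$. The unit normal $\nu$ points out of $\Omega_f$.
The velocity $u$, the pressure $p$ and the displacement $w$ satisfy, for $t>0$,
\begin{equation}\label{e:pde}
\begin{cases}
u_t-\dv\epsilon(u)+(v\cdot\nabla)u+(u\cdot\nabla)v+\nabla p=0,\quad \dv u=0
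 &\text{in }\Omega_f,\\
w_{tt}-\dv\sigma(w)=0 &\text{in }\Omega_s,\\
u=0 &\text{on }\Gamma_f,\\
w_t=u,\quad \sigma(w)\cdot\nu=\epsilon(u)\cdot\nu-p\nu &\text{on }\Gamma_s,
\end{cases}
\end{equation}
with $(u,w,w_t)|_{t=0}=y_0=(u_0,w_0,z_0)$. Here $v$ is a given real, time-independent,
divergence-free field, smooth on $\overline\Omega_f$, and
\begin{equation*}
\epsilon(w)=\tfrac12\big(\nabla w+(\nabla w)^T\big),\qquad
\sigma(w)=\lambda(\dv w)I+2\mu\,\epsilon(w),\qquad \lambda,\mu>0 .
\end{equation*}

\subsection{Function spaces and the semigroup}
All spaces consist of complex vector fields, and dual spaces are antiduals. We write
$(\cdot,\cdot)_f$ and $(\cdot,\cdot)_s$ for the $L_2$ products on the two domains, and
$|\cdot|_r$ for the norm of $H^r(\Omega_s)$. Put $U=L_2(\Gamma_s)$ and
\begin{align*}
H&=\{u\in L_2(\Omega_f):\ \dv u=0,\ u\cdot\nu|_{\Gamma_f}=0\},\\
V&=\{u\in H^1(\Omega_f):\ \dv u=0,\ u|_{\Gamma_f}=0\},\qquad
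|u|_V^2=(\epsilon(u),\epsilon(u))_f .
\end{align*}
As usual $V\subset H\subset V'$ densely, and $|\cdot|_V$ is equivalent to the $H^1$ norm by
Korn's inequality. Let $\gamma u=u|_{\Gamma_s}$, and let
$\gamma^*:H^{-1/2}(\Gamma_s)\to V'$ be the adjoint of $\gamma:V\to H^{1/2}(\Gamma_s)$.
We shall use the standard trace inequality
\begin{equation}\label{e:trace}
|\gamma\phi|_U\le C\,|\phi|_H^{1/2}|\phi|_V^{1/2},\qquad \phi\in V .
\end{equation}
The Stokes operator $A:V\to V'$ is given by $(Au)(\phi)=-(\epsilon(u),\epsilon(\phi))_f$.
Its part in $H$ is self-adjoint and negative, with form domain $V$. By $Lu$ we denote the
orthogonal projection onto $H$ of $(v\cdot\nabla)u+(u\cdot\nabla)v$, so that $L:V\to H$
is bounded.

For the solid, set $a(w,\psi)=(\sigma(w),\epsilon(\psi))_s$. If $w\in H^1(\Omega_s)$ and
$\dv\sigma(w)\in L_2(\Omega_s)$, then $\sigma(w)\cdot\nu\in H^{-1/2}(\Gamma_s)$ is defined
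by Green's formula
\begin{equation}\label{e:green}
\langle\sigma(w)\cdot\nu,\psi\rangle=-a(w,\psi)-(\dv\sigma(w),\psi)_s,
\qquad\psi\in H^1(\Omega_s).
\end{equation}
The energy space is $Y=H\times H^1(\Omega_s)\times L_2(\Omega_s)$, normed by
\begin{equation*}
\|(u,w,z)\|_Y^2=|u|_H^2+a(w,w)+|w|_0^2+|z|_0^2 .
\end{equation*}
As in \cite{barbu-etal,bucci-las-2}, system \eqref{e:pde} is read as $y'=\sA y$ for
$y=(u,w,w_t)$, where
\begin{equation}\label{e:generator}
\sA(u,w,z)=\big(Au-Lu+\gamma^*(\sigma(w)\cdot\nu),\ z,\ \dv\sigma(w)\big).
\end{equation}
The domain $\sD(\sA)$ consists of the $(u,w,z)\in V\times H^1(\Omega_s)\times H^1(\Omega_s)$
such that $z=u$ on $\Gamma_s$, $\dv\sigma(w)\in L_2(\Omega_s)$, and the first entry of
\eqref{e:generator} lies in $H$.

It is known that $\sA$ generates a $C_0$-semigroup \cite{barbu-etal}. We recall the
argument, since it also supplies the energy estimate. By \eqref{e:green} the interface
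terms cancel in $\re(\sA y,y)_Y$, and for a suitable $\omega\ge0$,
\begin{equation}\label{e:dissipative}
\re(\sA y,y)_Y=-|u|_V^2-\re(Lu,u)_f+\re(z,w)_s\le-\tfrac12|u|_V^2+\omega\|y\|_Y^2 .
\end{equation}
Fix $\kappa=\omega+1$, taking $\omega$ so large that
$|(Lu,u)_f|\le\frac12|u|_V^2+\omega|u|_H^2$. Given $(f_1,f_2,f_3)\in Y$, the Lax-Milgram
lemma on $\{(\phi,\psi)\in V\times H^1(\Omega_s):\phi=\psi\text{ on }\Gamma_s\}$ yields a
pair $(u,z)$ in this space with
\begin{equation*}
(\kappa u+Lu-f_1,\phi)_f+(\epsilon(u),\epsilon(\phi))_f+(\kappa z-f_3,\psi)_s
+\kappa^{-1}a(z+f_2,\psi)=0
\end{equation*}
for all $(\phi,\psi)$ in it. Put $w=(z+f_2)/\kappa$. Testing with $\phi=0$ gives
$\dv\sigma(w)=\kappa z-f_3$, and then \eqref{e:green} gives
$(\kappa-\sA)(u,w,z)=(f_1,f_2,f_3)$. By the Lumer-Phillips theorem, $\sA-\omega$ generates
a contraction semigroup.

Throughout, the solution of \eqref{e:pde} is $y(t)=e^{\sA t}y_0$. For a Hilbert space $X$
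let $L_2^\kappa(X)$ be the space with norm
$(\int_0^\infty e^{-2\kappa t}|f(t)|_X^2\,dt)^{1/2}$. Integrating \eqref{e:dissipative}
along a solution gives
\begin{equation}\label{e:energy}
\|y(t)\|_Y\le e^{\omega t}\|y_0\|_Y,\qquad
\|y\|_{L_2^\kappa(Y)}^2+\|u\|_{L_2^\kappa(V)}^2\le\|y_0\|_Y^2 ,
\end{equation}
first for $y_0\in\sD(\sA)$ and then, by density, for all $y_0\in Y$.

We write $\sD(\sA^\alpha)$ for the domain of $(\kappa-\sA)^\alpha$ and use two general facts
on complex interpolation. Since $\kappa-\sA$ is maximal accretive and invertible in a
Hilbert space,
\begin{equation}\label{e:interp-1}
\sD(\sA^\alpha)=[Y,\sD(\sA)]_\alpha,\qquad 0<\alpha<1;
\end{equation}
see \cite[Chapter~4]{lunardi}. For a Hilbert space $X$ and $0\le s_0<s_1$,
\begin{equation}\label{e:interp-2}
[H^{s_0}(0,T;X),H^{s_1}(0,T;X)]_\alpha=H^{(1-\alpha)s_0+\alpha s_1}(0,T;X);
\end{equation}
see \cite{lions-magenes}. We also recall that $H^s(0,T;X)$ embeds in $L_p(0,T;X)$ when
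$p<\infty$ and $1/p\ge1/2-s$, and in $C([0,T],X)$ when $s>1/2$.

\subsection{Main result: boundary traces of the fluid component}
By \eqref{e:energy}, $u\in L_2(0,T;V)$. Hence $\gamma u$ is well defined, and
$\gamma u_t=\partial_t(\gamma u)$ is well defined as a distribution with values in $U$.

\begin{theorem}\label{t:main}
Let $0<T<\infty$ and let $(u,w,w_t)=e^{\sA t}y_0$. Write $u=u_1+u_2$, where
$u_1(t)=e^{At}u_0$. The following hold, with constants independent of $y_0$.
\begin{enumerate}
\item
If $y_0\in Y$, then
\begin{align}
|\gamma u_1(t)|_U&\le C\,t^{-1/4}\|y_0\|_Y,\qquad t>0,\label{e:singular}\\
\|\gamma u_2\|_{H^{1/2}(0,T;U)}&\le C_T\|y_0\|_Y .\label{e:half}
\end{align}
In particular, $\gamma u_1\in L_p(0,T;U)$ for $1\le p<4$, and $\gamma u_2\in L_p(0,T;U)$
for $1\le p<\infty$.
\item
If $y_0\in\sD(\sA^\alpha)$ with $0<\alpha<1$, then $\gamma u_2\in H^s(0,T;U)$ for every
$s<\frac12+\frac\alpha4$. In particular, $\gamma u_2\in C([0,T],U)$. Both memberships are
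continuous with respect to $y_0\in\sD(\sA^\alpha)$.
\item
If $y_0\in\sD(\sA^{1-\theta})$ with $0<\theta<\frac14$, then
\begin{equation}\label{e:acceleration}
\|\gamma u_t\|_{L_q(0,T;U)}\le C_{T,\theta,q}\,\|y_0\|_{\sD(\sA^{1-\theta})},
\qquad 1\le q<\frac4{1+4\theta}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
This contains the main theorem of \cite{bucci-las-2}. There, item~1 has
$t^{-1/4-\delta}$ with $\delta>0$ in \eqref{e:singular}, and the $L_p$ conclusion in place
of \eqref{e:half}. (The exponent $p$ is finite, as is spelled out in \cite{bucci-las-1}.)
Item~2 is the continuity statement for $\alpha<1/4$, and item~3 has the range
$1<q<4/(3+4\theta)$. The range in \eqref{e:acceleration} always includes $q=2$.
\end{remark}

\subsection{Boundary traces of the elastic component}
The next lemma is the only hyperbolic estimate we need.

\begin{lemma}\label{l:stress}
Let $y_0\in\sD(\sA)$. Then $\gamma^*(\sigma(w)\cdot\nu)=\gamma^*g+G$, where
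$g\in C([0,\infty),U)$, $G\in C^1([0,\infty),V')$, and
\begin{equation}\label{e:stress}
\|g\|_{L_2^\kappa(U)}+|G(0)|_{V'}+\|G\|_{L_2^\kappa(V')}+\|G'\|_{L_2^\kappa(V')}
\le C\|y_0\|_Y .
\end{equation}
\end{lemma}

\begin{proof}
The system has real coefficients, so we may assume that $y_0$ is real. Since
$y_0\in\sD(\sA)$, the function $w$ is $C^1$ in time with values in $H^1(\Omega_s)$, and
$C^2$ with values in $L_2(\Omega_s)$. At each time write $w=\xi+\eta$, where
\begin{equation*}
\dv\sigma(\eta)=0\ \text{ in }\Omega_s,\qquad \eta=w\ \text{ on }\Gamma_s .
\end{equation*}
The solution operator of this Dirichlet problem is bounded from $H^{1/2}(\Gamma_s)$ to
$H^1(\Omega_s)$. Thus $\xi$ and $\eta$ are $C^1$ with values in $H^1(\Omega_s)$, and because
$w_t=u$ on $\Gamma_s$,
\begin{equation}\label{e:eta}
|\xi|_1+|\eta|_1\le C\|y\|_Y,\qquad |\eta_t|_1\le C|u|_V .
\end{equation}
Moreover $\xi\in H_0^1(\Omega_s)$ and $\dv\sigma(\xi)=w_{tt}\in L_2(\Omega_s)$. By elliptic
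regularity for the Dirichlet problem \cite[Chapter~4]{mclean}, $\xi$ is continuous with
values in $H^2(\Omega_s)$. Set
\begin{equation*}
g=\sigma(\xi)\cdot\nu,\qquad G=\gamma^*(\sigma(\eta)\cdot\nu).
\end{equation*}
Formula \eqref{e:green} gives $|G|_{V'}\le C|\eta|_1$ and $|G'|_{V'}\le C|\eta_t|_1$, so the
bounds on $G$ follow from \eqref{e:eta} and \eqref{e:energy}.

To estimate $g$, take a smooth field $h$ on $\overline\Omega_s$ which equals the outer normal
$n=-\nu$ on $\Gamma_s$. Put $M=h\cdot\nabla$ and $e=\sigma(\xi):\epsilon(\xi)$. We compute
$(w_{tt},M\xi)_s$ in two ways.

First, $\sigma(\xi):\epsilon(M\xi)=\frac12Me+O(|\nabla\xi|^2)$ in $\Omega_s$. On $\Gamma_s$
we have $\xi=0$, hence $\nabla\xi=\partial_n\xi\otimes n$ and
$(\sigma(\xi)\cdot n)\cdot M\xi=e$. Green's formula and the divergence theorem give
\begin{equation}\label{e:rellich}
(w_{tt},M\xi)_s=(\dv\sigma(\xi),M\xi)_s
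=\int_{\Gamma_s}e-\frac12\int_{\Omega_s}Me+O(|\xi|_1^2)
=\frac12\int_{\Gamma_s}e+O(|\xi|_1^2).
\end{equation}

Second, $(w_{tt},M\xi)_s=Q'-(w_t,M\xi_t)_s$, where $Q=(w_t,M\xi)_s$ satisfies
$|Q|\le C\|y\|_Y^2$. Substitute $w_t=\xi_t+\eta_t$ and integrate by parts. No boundary
terms appear, because $\xi_t\in H_0^1(\Omega_s)$:
\begin{equation*}
-(w_t,M\xi_t)_s=\big(\tfrac12(\dv h)\xi_t+(\dv h)\eta_t+M\eta_t,\ \xi_t\big)_s .
\end{equation*}
The only spatial derivative now falls on $\eta_t$. Since $|\xi_t|_0\le|w_t|_0+|\eta_t|_0$,
the right side is $O(\|y\|_Y^2+|u|_V^2)$ by \eqref{e:eta}.

Comparing with \eqref{e:rellich}, and using $|g|^2\le|\sigma(\xi)|^2\le(3\lambda+2\mu)e$,
we obtain
\begin{equation*}
|g|_U^2\le 2(3\lambda+2\mu)\,Q'+C\big(\|y\|_Y^2+|u|_V^2\big).
\end{equation*}
Multiply by $e^{-2\kappa t}$, integrate over $(0,\infty)$, and integrate the term with $Q'$
by parts. The bound on $g$ follows from \eqref{e:energy}.
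\end{proof}

\section{Proof of the main result}
\label{s:proof}
We begin with the resolvent inequality. For $\re\zeta\ge1$ the operator $\zeta-A:V\to V'$
is invertible by the Lax-Milgram lemma; we call its inverse $R(\zeta)$.

\begin{lemma}\label{l:resolvent}
Let $\re\zeta\ge1$, $f\in H$, $g\in U$ and $G\in V'$. Then $\phi=R(\zeta)(f+\gamma^*g+G)$
satisfies, with $C$ independent of $\zeta$,
\begin{equation}\label{e:resolvent}
|\zeta|^{1/2}|\phi|_H+|\zeta|^{1/4}|\gamma\phi|_U+|\phi|_V
\le C\big(|\zeta|^{-1/2}|f|_H+|\zeta|^{-1/4}|g|_U+|G|_{V'}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $m^2=|\zeta||\phi|_H^2+|\phi|_V^2$. By \eqref{e:trace}, the left side of
\eqref{e:resolvent} is at most $Cm$. Test the equation with $\phi$. As $\re\zeta\ge0$,
\begin{equation*}
\frac{m^2}{\sqrt2}\le\big|\zeta|\phi|_H^2+|\phi|_V^2\big|
\le|f|_H|\phi|_H+|g|_U|\gamma\phi|_U+|G|_{V'}|\phi|_V .
\end{equation*}
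The last expression is at most $m$ times the right side of \eqref{e:resolvent}.
Divide by $m$.
\end{proof}

From now on $\zeta=\kappa+i\tau$ with $\tau\in\mathbb R$. For $f\in L_2^\kappa(X)$, the
Laplace transform $\hat f(\zeta)$ is the Fourier transform of $e^{-\kappa t}f(t)$, extended
by zero to $t<0$. Plancherel's theorem and the Fourier definition of $H^s$ give
\begin{equation}\label{e:plancherel}
\|\hat f\|_{L_2(d\tau;X)}=\sqrt{2\pi}\,\|f\|_{L_2^\kappa(X)},\qquad
\|f\|_{H^s(0,T;X)}\le C_{T,s}\big\||\zeta|^s\hat f\big\|_{L_2(d\tau;X)}\quad(s\ge0).
\end{equation}
Note that $|\zeta|\ge1$, and that $|\zeta|^{-b}\in L_2(d\tau)$ when $b>1/2$.

If $y_0\in\sD(\sA)$, then $y_t$ is the solution with datum $\sA y_0$. So \eqref{e:energy}
and \eqref{e:dissipative} give
\begin{equation}\label{e:strong}
\|u_t\|_{L_2^\kappa(V)}+|u_0|_V\le C\|y_0\|_{\sD(\sA)} .
\end{equation}

\medskip\noindent
{\em Proof of Theorem~\ref{t:main}.}
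1. By the spectral theorem, $|u_1(t)|_H\le|u_0|_H$ and $|u_1(t)|_V\le t^{-1/2}|u_0|_H$.
Together with \eqref{e:trace}, this proves \eqref{e:singular}. Also
$\|u_1\|_{L_2(0,\infty;V)}\le|u_0|_H$ and $\hat u_1=R(\zeta)u_0$.

In view of this and \eqref{e:energy}, the map $y_0\mapsto\gamma u_2$ is continuous from $Y$
to $L_2(0,T;U)$. It therefore suffices to prove \eqref{e:half} for $y_0$ in the dense
subspace $\sD(\sA)$. By Lemma~\ref{l:stress}, the fluid equation reads
$u_t=Au-Lu+\gamma^*g+G$ in $V'$. Taking Laplace transforms and subtracting
$\hat u_1$, we find
\begin{equation}\label{e:transformed}
\hat u_2=R(\zeta)\Big(-L\hat u+\gamma^*\hat g
+\zeta^{-1}\big(G(0)+\widehat{G'}\big)\Big).
\end{equation}
Put $\rho=|\hat u|_V+|\hat g|_U+|\widehat{G'}|_{V'}$. By \eqref{e:energy},
\eqref{e:stress} and \eqref{e:plancherel}, $\|\rho\|_{L_2(d\tau)}\le C\|y_0\|_Y$.
Lemma~\ref{l:resolvent} applied to \eqref{e:transformed} yields
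\begin{equation*}
|\zeta|^{1/2}|\gamma\hat u_2|_U\le C\big(\rho+|\zeta|^{-3/4}\|y_0\|_Y\big).
\end{equation*}
The right side has norm at most $C\|y_0\|_Y$ in $L_2(d\tau)$, which proves \eqref{e:half}.
The $L_p$ statements follow from \eqref{e:singular} and the Sobolev embedding.

\medskip\noindent
2. Let $y_0\in\sD(\sA)$. Then $\zeta\hat u=u_0+\widehat{u_t}$ and
$\zeta\hat u_1=u_0+R(\zeta)Au_0$, so that
\begin{equation*}
\zeta\hat u_2=\widehat{u_t}-R(\zeta)Au_0 .
\end{equation*}
Since $|Au_0|_{V'}=|u_0|_V$, Lemma~\ref{l:resolvent} gives
\begin{equation*}
|\gamma\hat u_2|_U\le C\big(|\zeta|^{-1}|\widehat{u_t}|_V+|\zeta|^{-5/4}|u_0|_V\big).
\end{equation*}
By \eqref{e:strong} and \eqref{e:plancherel}, the map $y_0\mapsto\gamma u_2$ is bounded from
$\sD(\sA)$ to $H^{s_1}(0,T;U)$ whenever $\frac12<s_1<\frac34$. We interpolate with
\eqref{e:half}, using \eqref{e:interp-1} and \eqref{e:interp-2}. The map is bounded from
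$\sD(\sA^\alpha)$ to $H^{1/2+\alpha(s_1-1/2)}(0,T;U)$, and this space embeds in
$C([0,T],U)$. Taking $s_1$ close to $\frac34$ completes item~2.

\medskip\noindent
3. Fix $s\in(\theta,\frac14)$. Lemma~\ref{l:resolvent} gives
$|\gamma\hat u_1|_U\le C|\zeta|^{-3/4}|u_0|_H$. With \eqref{e:plancherel} and
\eqref{e:half}, this shows that
\begin{equation*}
S:y_0\mapsto\gamma u\quad\text{is bounded from $Y$ to $H^s(0,T;U)$.}
\end{equation*}
For $y_0\in\sD(\sA)$ we have $u\in H^1(0,T;V)$ and $\partial_t(Sy_0)=S\sA y_0$. Hence $S$ is
bounded from $\sD(\sA)$ to $H^{1+s}(0,T;U)$. By interpolation, it is bounded from
$\sD(\sA^{1-\theta})$ to $H^{1+s-\theta}(0,T;U)$. Consequently
\begin{equation*}
\|\gamma u_t\|_{L_q(0,T;U)}\le C\|\gamma u_t\|_{H^{s-\theta}(0,T;U)}
\le C\|y_0\|_{\sD(\sA^{1-\theta})}
\qquad\text{if }\ \frac1q\ge\frac12-s+\theta .
\end{equation*}
Every $q$ in the range \eqref{e:acceleration} meets this condition for $s$ close enough
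to $\frac14$.
\qed

\begin{remark}
In item~3, $\gamma u_t$ is also the ordinary trace of $u_t(t)$ for almost every $t$. To see
this, fix $r\in(\frac12,1-2\theta)$ and $s\in(\theta,\frac{1-r}2)$. Apply
\eqref{e:resolvent} to $\hat u_1$ and $\hat u_2$, and use
$\|\phi\|_{H^r(\Omega_f)}\le C|\phi|_H^{1-r}|\phi|_V^r$. This gives
\begin{equation*}
|\zeta|^{(1-r)/2}\|\hat u\|_{H^r(\Omega_f)}\le C\big(\rho+|\zeta|^{-1/2}\|y_0\|_Y\big).
\end{equation*}
By density, $y_0\mapsto u$ is bounded from $Y$ to $H^s(0,T;H^r(\Omega_f))$. The
interpolation of step~3 then shows that $u_t\in L_2(0,T;H^r(\Omega_f))$ for
$y_0\in\sD(\sA^{1-\theta})$.
\end{remark}

\section{Connection with the quadratic optimal control problem}
\label{s:application}
When a force acts on the interface as a control, the control operator is, up to sign, the
adjoint of the observation $\sC(u,w,z)=\gamma u$. The theory of \cite{abl} is formulated in
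terms of operator estimates, and we record Theorem~\ref{t:main} in that form.

\begin{corollary}\label{c:operator}
Let $0<T<\infty$. On $\sD(\sA)$ one has $\sC e^{\sA t}=F_1(t)+F_2(t)$, where:
\begin{enumerate}
\item
$F_1(t):Y\to U$ has norm at most $Ct^{-1/4}$;
\item
$F_2(\cdot)$ is bounded from $Y$ to $L_p(0,T;U)$ for $1\le p<\infty$, and from
$\sD(\sA^\alpha)$ to $C([0,T],U)$ for $0<\alpha<1$.
\end{enumerate}
Moreover, if $0<\theta<\frac14$ and $1\le q<4/(1+4\theta)$, then
$x\mapsto\sC e^{\sA\,\cdot}(\kappa-\sA)^\theta x$ extends from $\sD(\sA^2)$ to a bounded
operator from $Y$ to $L_q(0,T;U)$.
\end{corollary}

\begin{proof}
Take $F_i(t)y_0=\gamma u_i(t)$. For the last statement, let $x\in\sD(\sA^2)$ and
$y_0=(\kappa-\sA)^{\theta-1}x$, so that $\|y_0\|_{\sD(\sA^{1-\theta})}\le C\|x\|_Y$. Then
\begin{equation*}
\sC e^{\sA t}(\kappa-\sA)^\theta x=\sC e^{\sA t}(\kappa-\sA)y_0
=\kappa\,\gamma u(t)-\gamma u_t(t).
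\end{equation*}
Since $q<4$, items 1 and 3 of Theorem~\ref{t:main} bound the two terms.
\end{proof}

The Riccati theory requires estimates of this kind for the adjoint dynamics. The passage to
the adjoint system and the resulting feedback synthesis are the subject of
\cite[Section~4]{bucci-las-1} and \cite[Section~4]{bucci-las-2}, and we do not reprove them
here.

\end{document}
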